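# Oracle Complexity of the Two Stage Interval Time Minimizing Transportation Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Sonia, Malhotra and Puri solve the Two Stage Interval Time Minimizing Transportation Problem through a sequence of cost minimizing transportation problems, noting which routes each optimal solution uses. This paper determines how far that approach can be improved. The procedures considered know the shipment times and choose arbitrary cost matrices adaptively, but learn about availabilities and demands only from the routes used by optimal solutions. For $m$ sources and $n$ destinations, with $m,n\to\infty$ and $\log m=o(n)$, the best deterministic procedure of this kind solves $(1+o(1))mn$ cost problems in the worst case. If a relative error $\varepsilon\to0$ is allowed, the number is $(1+o(1))\min\{mn,1/\varepsilon\}$. The lower bound needs no complexity hypothesis and holds, up to a factor $1-2\delta$, for randomized procedures that fail with probability $\delta<1/2$. For even $m$ and $n\ge3$, an instance is also given with $m(n-1)$ efficient pairs of stage times, at most one fewer than the maximum possible. On it the original algorithm solves $2m(n-1)-2$ cost problems.

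**Keywords:** Combinatorial Optimization, Time Minimizing Transportation Problem, Transportation Polytope, Lower Bounds.

## Introduction

The cost minimizing transportation problem (CMTP) asks for the minimum of a linear function over a transportation polytope. The time minimizing transportation problem (TMTP) asks instead that the slowest route in use be as fast as possible (Hammer, 1969), (Garfinkel and Rao, 1971). A TMTP can be solved by a single CMTP whose costs grow steeply with the route times, a standard use of lexicographic weights (Sherali, 1982).

In the Two Stage Interval TMTP (Sonia, Malhotra and Puri, 2004), source $i$ sends exactly $a_i$ units in a first stage and at most $a'_i-a_i$ units in a second. The two shipments together must meet the demands, and the sum of the two stage times is minimized. The algorithm of that paper, called the SMP algorithm below, generates pairs of stage times at a cost of two CMTPs each. Its authors state the bound $4(s-r)-2$ on the number of CMTPs, where $s-r$ is the number of distinct route times below the least possible value of the longer stage time.

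A further iterative method for this problem is given in (Sharma, Dahiya and Verma, 2008). Capacitated two stage models are treated in (Xie and Li, 2022), (Kaur et al., 2024) and (Zhou and Xie, 2026). These papers supply upper bounds. Hardness is known for related models in which the number of stages or bottlenecks is part of the input (Paladugu and Khurana, 2026), (Friemel et al., 2026), but those results do not concern two stages. We know of no earlier lower bound on the number of CMTPs that two stages require.

A large number of efficient pairs would not by itself give such a bound. A procedure need not list the pairs, and a well chosen cost matrix might rule out many of them at once. Indeed, the feasibility of all the pairs is governed by only $2m+n$ quantities, and one optimal basis certifies $2m+n$ inequalities among these quantities.

The main result, Theorem 8, shows that no such shortcut exists for procedures that see only the supports of optimal solutions. If $m,n\to\infty$ and $\log m=o(n)$, then $(1+o(1))mn$ CMTPs are necessary and sufficient for deterministic procedures of this kind. The SMP algorithm uses $(2+o(1))mn$ in the worst case. Within this class, its count can therefore be halved and asymptotically no more.

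The upper bound is ordinary threshold enumeration, as in Proposition 1 of (Paladugu and Khurana, 2026), and is not claimed as new. For the lower bound we construct one instance with $(1-o(1))mn$ neighbours. Each neighbour has a smaller optimum, yet differs from the first instance in just one comparison between a sum of availabilities and a sum of demands. No basis depends on two of these comparisons.

Three ideas are borrowed. The description of feasible bases by such comparisons is classical (Klee and Witzgall, 1968). Theorem 4 adapts the random coin weighing argument of (Erdős and Rényi, 1963). The final counting step is the sensitivity argument for decision trees (Nisan, 1991).

The next section contains the model, the constructions and the proofs. The matching algorithm, a numerical illustration and concluding remarks follow.

## Theoretical Development

### Mathematical Formulation

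An instance has $m$ sources, $n$ destinations, times $t(i,j)\ge0$, demands $b_j>0$ and availability intervals $[a_i,a'_i]$, where

$$0<a_i<a'_i,\qquad \sum a_i<\sum b_j<\sum a'_i .$$

Put $d_i=a'_i-a_i$. Source $i$ holds two *stocks*: a Stage-I stock of size $a_i$ and a Stage-II stock of size $d_i$. The vector $z=(a,d,b)$ is the vector of *quantities*.

Let $\hat S$ be the balanced transportation polytope used by the SMP algorithm. Its rows are the $2m$ stocks. Its columns are the $n$ destinations and a slack column of demand $\sum a'_i-\sum b_j$. A *schedule* is a point of $\hat S$ in which no Stage-I stock ships to the slack column. Its stage times $T_1$ and $T_2$ are the largest times of the routes to destinations used by Stage-I and Stage-II stocks respectively. The problem is

$$\mathrm{OPT}=\min\,(T_1+T_2). \qquad (P)$$

A pair $(x,y)$ is *attainable* if some schedule has $T_1\le x$ and $T_2\le y$. At such a pair, a stock *reaches* a destination if the route time is at most $x$ for a Stage-I stock, or at most $y$ for a Stage-II stock. The same word is used when attainability is still in question. A componentwise minimal attainable pair is *efficient*. An attainable pair is *$\varepsilon$-optimal* if $x+y\le(1+\varepsilon)\mathrm{OPT}$.

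A *call* submits any real $2m\times(n+1)$ cost matrix. The answer is the set of positive cells of an optimal solution of that CMTP over $\hat S$. Ties are broken by taking the lexicographically smallest solution in a fixed order of the cells.

A *support procedure* is given $m$, $n$ and all the times. It makes calls adaptively, may compute without limit between them, and outputs a pair. It has no other access to $z$. The SMP algorithm is of this kind, because it reads only the stage times of a solution and whether a forbidden cell is used. Its weights can be chosen independently of $z$, as in the next proof.

**Theorem 1** A deterministic support procedure can find an optimal pair with at most $m(n-1)+1$ calls. For $\varepsilon>0$, one can find an $\varepsilon$-optimal pair with at most $1/\varepsilon+3/\sqrt\varepsilon+5$ calls.

*Proof* Divide the cells into classes $0,1,2,\dots$. Give class $0$ cost zero and class $k\ge1$ cost $W^k$, where $W=2m+n+2$. An optimal solution then minimizes the highest class in use. Otherwise, let it use class $k$ while another solution uses only lower classes. Their difference contains a cycle that decreases a cell of class $k$ and increases fewer than $W$ cells, all of lower classes. This cycle reduces the cost, a contradiction.

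Let $\varphi(x)$ be the least $y$ for which $(x,y)$ is attainable, or $\infty$ if there is none. One call finds $\varphi(x)$. Rank the Stage-II routes by time in classes $1,2,\dots$. Put the Stage-I slack cells and the Stage-I routes slower than $x$ in a class above these, and all other cells in class $0$.

Since every $a_i$ is positive, every schedule has $T_1\ge x_0:=\max_i\min_j t(i,j)$. At most $m(n-1)$ entries of $t$ exceed $x_0$. Thus $T_1$ has at most $m(n-1)+1$ possible values, and evaluating $\varphi$ at each proves the first claim.

For the second claim, one call finds $\tau=\min\max(T_1,T_2)$, and $\tau\le\mathrm{OPT}\le2\tau$. If $\tau=0$, output $(0,0)$. Given bounds $0<u\le\mathrm{OPT}\le v$ and $\theta>0$, evaluate $\varphi$ at $0,\theta u,2\theta u,\dots$, up to the first point that is at least $v$. This takes at most $v/(\theta u)+2$ calls. Rounding an optimal $T_1$ up to the grid shows that the least value $V$ of $x+\varphi(x)$ satisfies

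$$\mathrm{OPT}\le V\le(1+\theta)\mathrm{OPT}.$$

Apply this with $(u,v,\theta)=(\tau,2\tau,\sqrt\varepsilon)$ and then with $(V/(1+\sqrt\varepsilon),V,\varepsilon)$. ■

### Instances with Many Efficient Pairs

Let $p\ge2$ be even, let $L\ge2$, and put $H=pL$. A *clock instance* has *clock sources* $1,\dots,p$ and possibly some *side sources*. Its destinations are a *depot* $o$, a *drain* $c$, *main destinations* $1,\dots,L-1$, and possibly some *tags*. Sets of tags $Q_1,\dots,Q_p$ are given, with $Q_i=Q_{p+1-i}$.

All times are integers. Every route to $o$ has time $0$, and every route from a side source to $c$ has time $H$. For a clock source $i$, a main destination $j$ and a tag $q$, put

$$t(i,c)=iL,\qquad 
t(i,j)=\begin{cases}(i-1)L+j,& i\le p/2,\\ iL-j,& i>p/2,\end{cases}\qquad
t(i,q)=\begin{cases}iL,& q\in Q_i,\\ (i-1)L,& q\notin Q_i.\end{cases}$$

Let $D$ be the total demand of the main destinations and tags, and let

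$$\sigma_i=(a_1+\dots+a_{i-1})+(d_1+\dots+d_{p-i})-b_c,\qquad 1\le i\le p .$$

The quantities must satisfy

$$\sum a\le b_o,\qquad \sum b<\sum(a+d),\qquad 0\le\sigma_i<D\le \min(a_i,d_i)\quad(1\le i\le p), \tag{1}$$

where the sums run over all sources or all destinations.

Consider integers $x,y\ge0$ with $x+y\le H-1$, and write

$$x=(i-1)L+\xi,\qquad y=(i'-1)L+\eta,\qquad 0\le\xi,\eta<L .$$

Then $i+i'\le p+1$. The pair is *in phase $i$* if $i+i'=p+1$.

**Theorem 2** In a clock instance, such a pair is not attainable if $i+i'\le p$. If it is in phase $i$, let $R$ be the set of main destinations reached neither by the Stage-I stock of $i$ nor by the Stage-II stock of $i'$. Then $|R|=H-1-x-y$. The pair is attainable if and only if the demands of $Q_i\cup R$ can be met from the side stocks that reach them, together with $\sigma_i$ further units that may be sent anywhere.

*Proof* Call the Stage-I stocks of clock sources below $i$, and the Stage-II stocks of clock sources below $i'$, *early*. Early stocks reach every destination, and no other stock reaches $c$. If $i+i'\le p$, their total is at most $b_c+\sigma_i-d_{p-i}<b_c$. This proves the first claim.

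Let $i+i'=p+1$. The early stocks total $b_c+\sigma_i$, so exactly $\sigma_i$ of their units remain after $c$ is served. The Stage-I stocks of clock sources above $i$, and the Stage-II stocks of clock sources above $i'$, reach only $o$.

Each of the two remaining clock stocks has size at least $D$ and reaches exactly the tags outside $Q_i=Q_{i'}$. One reaches $\xi$ main destinations and the other reaches $\eta$. These are taken from opposite ends of the list, since exactly one of $i,i'$ is at most $p/2$. Hence $|R|=L-1-\xi-\eta=H-1-x-y$. These two stocks can serve all tags and main destinations outside $Q_i\cup R$, and none inside it.

The stated condition is therefore necessary and sufficient for serving every destination except $o$. Once this is done, send all remaining Stage-I stock to $o$ and complete its demand from Stage-II stock. The first two inequalities in (1) make this possible. ■

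**Remark** For each phase $i$ and main destination $j$, exactly one pair in phase $i$ has $R=\{j\}$. Call it the *test pair* $(i,j)$. Its sum is $H-2$. Stage times are integers, and raising a coordinate preserves attainability. Hence $\mathrm{OPT}\le H-2$ if some test pair is attainable, and $\mathrm{OPT}\ge H-1$ otherwise.

**Theorem 3** For $m\ge2$ and $n\ge3$, the largest number of efficient pairs of an $m\times n$ instance lies between $2\lfloor m/2\rfloor(n-1)$ and $m(n-1)+1$. On some $m\times n$ instance, the SMP algorithm solves exactly

$$4(s-r)-2=4\lfloor m/2\rfloor(n-1)-2$$

CMTPs.

*Proof* Efficient pairs have distinct Stage-I times, so the upper bound follows from the proof of Theorem 1.

Take $p=2\lfloor m/2\rfloor$, $L=n-1$ and no tags. If $m$ is odd, add a side source with time $H$ to every destination except $o$. Give every source the interval $[L,2L]$. Give each main destination demand $1$, and put $b_c=(p-1)L$ and $b_o=mL$. Then (1) holds with all $\sigma_i=0$, so no test pair is attainable.

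If $i+i'\le p$, then $x+y\le(p-2)L+2(L-1)=H-2$. Thus every nonnegative integer pair of sum $H-1$ is in a phase. It has $R=\emptyset$ and is attainable. The efficient pairs are therefore the $H$ pairs $(x,H-1-x)$ with $0\le x\le H-1$.

The route times are $0,1,\dots,H$, and the least value of $\max(T_1,T_2)$ is $H/2$. Hence $s-r=H/2$. Up to interchanging the stages, Step 1 of the SMP algorithm records $(H/2,H/2-1)$. Its Step 2 records the $H/2-1$ efficient pairs with $y<H/2-1$. Its Steps 3 and 4 record the $H/2-1$ efficient pairs with $x<H/2-1$. Both sequences stop on reaching time $0$, and each recorded pair costs two CMTPs. The total is $2H-2$. ■

**Remark** On any instance, the pairs that the SMP algorithm records after the first have distinct Stage-I times. It spends two calls on each recorded pair and at most two further calls, so at most $2mn+4$ in all. Its worst case is thus $(2+o(1))mn$ as $m,n\to\infty$.

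### Lower Bound for Arbitrary Cost Matrices

The aim is now to make each test pair depend on one inequality that can be reversed without reversing any other comparison of stocks with demands. Side sources and tags serve this purpose. The next theorem allows their number to be kept small.

**Theorem 4** For all sufficiently large $B$, with $h=\lceil 8B/\log_2B\rceil$, there are sets $C_1,\dots,C_B\subseteq\{1,\dots,h\}$ with the following property. If $\gamma\in\{-1,0,1\}^B$ satisfies

$$\sum_{\pi:\ \nu\in C_\pi}\gamma_\pi\in\{0,1\}\qquad\text{for all }\nu=1,\dots,h, \tag{2}$$

then no entry of $\gamma$ is $-1$.

*Proof* Choose the sets independently and uniformly. Let $\gamma$ have $k$ nonzero entries, of which $k'\ge1$ are negative. The $h$ sums in (2) are independent, and each is distributed as $\mathrm{Bin}(k,1/2)-k'$. Each lies in $\{0,1\}$ with probability

$$2^{-k}\left[\binom{k}{k'}+\binom{k}{k'+1}\right]=2^{-k}\binom{k+1}{k'+1}.$$

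For $k=1$ this is $1/2$. For $k\ge2$ it is at most twice the largest point probability of $\mathrm{Bin}(k+1,1/2)$, and hence at most $\min\{3/4,\,2/\sqrt k\}$.

Separate the cases $k\le\sqrt B$ and $k>\sqrt B$. The probability that some $\gamma$ with a negative entry satisfies (2) is at most

$$(2B+1)^{\sqrt B}(3/4)^h+3^B(2B^{-1/4})^h .$$

The first term tends to $0$ because $\sqrt B\log B=o(h)$. The second is at most $(3/4)^B2^h$, which tends to $0$ because $h=o(B)$. ■

Fix such $B$, $h$ and sets $C_\pi$. Take integers $\kappa\ge1$ and $L\ge2$, put $\ell=\lceil\log_2\kappa\rceil$ and $p=2\kappa B$, and suppose that

$$m\ge p+2\kappa h+2,\qquad n\ge L+2\ell+h+3 . \tag{3}$$

The times of an $m\times n$ clock instance are specified as follows.

*Phases.* Fix $\kappa$ distinct binary words of length $\ell$. Each phase $i$ receives a binary word $w(i)=(w_0,\dots,w_\ell)$ and a position $\pi(i)\in\{1,\dots,B\}$. For $i\le p/2$, take $w_0=0$ and let $((w_1,\dots,w_\ell),\pi)$ run through all $\kappa B$ combinations of a fixed word and a position. Phase $p+1-i$ receives the same data, except that $w_0=1$. The $2\kappa$ words that occur are called *blocks*.

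*Tags.* There are tags $q_{\mu,e}$ for $0\le\mu\le\ell$ and $e\in\{0,1\}$, and tags $\bar q_1,\dots,\bar q_h$. Put

$$K_i=\{q_{\mu,w_\mu(i)}:0\le\mu\le\ell\}\cup\{\bar q_\nu:\nu\notin C_{\pi(i)}\},\qquad Q_i=K_i\cup\{q_{0,0},q_{0,1}\}.$$

Then $Q_i=Q_{p+1-i}$. Add tags belonging to no $Q_i$ until there are $n$ destinations.

*Side sources.* There are two *switches* $g_0,g_1$, with $t(g_e,q_{0,e})=H/2$. For each block $w$ and each $\nu\le h$ there is a *checker* $g_{w,\nu}$. It has time $0$ to $\bar q_\nu$ and to the tags $q_{\mu,1-w_\mu}$, $0\le\mu\le\ell$. Add further side sources until there are $m$ sources. Every time not yet specified is $H$. By construction,

$$g_{w,\nu}\text{ has no route of time }0\text{ into }K_i\iff w(i)=w\ \text{ and }\ \nu\in C_{\pi(i)} . \tag{4}$$

The Stage-I stock of $g_0$ and the Stage-II stock of $g_1$ are called *large*. All other side stocks are *small*. Let $\Omega$ be the open set of positive vectors $z$ for which:

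- all inequalities in (1) are strict;
- each large stock exceeds $D$;
- the total of the small stocks is less than the demand of every tag.

For a set $X$ of stocks and destinations, let $f_X(z)$ be the total demand in $X$ minus the total stock in $X$. The slack column is never a member of $X$.

In a phase $i\le p/2$ we have $x<H/2\le y<H$. In a phase $i>p/2$ we have $y<H/2\le x<H$. The destinations reached by a side stock therefore depend only on the phase. Let $S_i$ be the set of small stocks that reach some tag of $K_i$ in phase $i$.

For each phase $i$ and main destination $j$, the *critical set* $X_{ij}$ consists of:

- the destinations $c$ and $j$, and the tags in $K_i$;
- the Stage-I stocks of clock sources $1,\dots,i-1$;
- the Stage-II stocks of clock sources $1,\dots,p-i$;
- the stocks in $S_i$.

Thus

$$f_{X_{ij}}(z)=b_j+\sum_{q\in K_i}b_q-\sigma_i-(\text{total size of }S_i).$$

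Let $z\in\Omega$. In phase $i$, the single tag of $Q_i\setminus K_i$ can be served by a large stock. The only side stocks that reach $K_i\cup\{j\}$ are those of $S_i$. They can all be emptied into $K_i$, since their total is less than any tag demand. Theorem 2 therefore gives

$$\text{the test pair }(i,j)\text{ is attainable}\iff f_{X_{ij}}(z)\le0 . \tag{5}$$

**Theorem 5** If $X\ne\emptyset$ and the linear form $f_X$ is a real linear combination of the forms $f_{X_{ij}}$, then $X$ is a critical set.

*Proof* The hypothesis says that the indicator vectors satisfy $\mathbf 1_X=\sum\lambda_{ij}\mathbf 1_{X_{ij}}$. The set $X_i:=X_{ij}\setminus\{j\}$ does not depend on $j$. With $\alpha_i=\sum_j\lambda_{ij}$ and $\beta_j=\sum_i\lambda_{ij}$,

$$\mathbf 1_X=\sum_i\alpha_i\mathbf 1_{X_i}+\sum_j\beta_j\mathbf 1_{\{j\}} .$$

Put $P_k=\alpha_1+\dots+\alpha_k$, so that $P_0=0$ and $P_p=\sum\beta_j$. The coordinate of $\mathbf 1_X$ at $c$ is $P_p$, and the coordinate at $j$ is $\beta_j$. For $1\le k<p$, the coordinate at the Stage-II stock of $p-k$ is $P_k$, and the coordinate at the Stage-I stock of $k$ is $P_p-P_k$. All these numbers lie in $\{0,1\}$.

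If $P_p=0$, then all $\beta_j$ and all $P_k$ vanish, and $X=\emptyset$. Hence $P_p=1$. Exactly one $\beta_j$ is $1$ and the others are $0$. Also, every $\alpha_i=P_i-P_{i-1}$ lies in $\{-1,0,1\}$.

By (4), the coordinate at either stock of the checker $g_{w,\nu}$ is

$$1-\sum_{i:\ w(i)=w,\ \nu\in C_{\pi(i)}}\alpha_i .$$

This too lies in $\{0,1\}$. For each block $w$, the $B$ numbers $\alpha_i$ with $w(i)=w$, indexed by position, therefore satisfy (2). By Theorem 4, no $\alpha_i$ is $-1$. Since $\sum\alpha_i=1$, exactly one $\alpha_i$ is $1$ and the others are $0$. Thus $X=X_{ij}$. ■

**Theorem 6** There are integer vectors $z^0$ and $z^{ij}$ in $\Omega$, for $1\le i\le p$ and $1\le j<L$, such that:

(i) no form $f_X$ with $X\ne\emptyset$ vanishes at any of them;

(ii) $f_X(z^0)$ and $f_X(z^{ij})$ differ in sign only for $X=X_{ij}$;

(iii) $\mathrm{OPT}\ge H-1$ at $z^0$, and $\mathrm{OPT}\le H-2$ at every $z^{ij}$.

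*Proof* Let $U$ be the subspace on which all the forms $f_{X_{ij}}$ vanish. We first show that $U$ meets $\Omega$.

Give every small stock size $1$, and every tag and main destination demand $3m$. Membership in $U$ then requires

$$\sigma_i=3m(|K_i|+1)-|S_i| .$$

These numbers lie strictly between $0$ and $D$, because $|S_i|\le2m$ and some tag lies outside $K_i$. Give size $3D$ to the large stocks and to $a_1,\dots,a_p,d_p$. Any prescribed values of $\sigma_1,\dots,\sigma_p$ are realized by setting

$$d_{p-k}=a_k+\sigma_k-\sigma_{k+1}\quad(1\le k<p),\qquad b_c=d_1+\dots+d_{p-1}-\sigma_1 . \tag{6}$$

Here this gives $d_{p-k}>2D$ and $b_c>0$. Finally put $b_o=\sum a+1$. Since $b_c+D+1<d_1+\dots+d_p$, we have $\sum b<\sum(a+d)$. The resulting point lies in $U\cap\Omega$.

By Theorem 5, a form $f_X$ with $X$ nonempty and not critical does not vanish identically on $U$. There are finitely many such forms, $U$ is a rational subspace, and $U\cap\Omega$ is open in $U$. Hence there is a rational point $z^*\in U\cap\Omega$ at which none of them vanishes.

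Let $\rho>0$ be rational. Obtain $z^0$ from $z^*$ by raising every main demand by $3\rho$. Obtain $z^{ij}$ from $z^*$ by raising $b_j$ by $\rho$, every other main demand by $3\rho$, and $\sigma_i$ by $2\rho$. The last change is made through (6), with the other $\sigma_k$ kept fixed. Every critical form equals $3\rho$ at $z^0$, while

$$f_{X_{i'j'}}(z^{ij})=\begin{cases}-\rho,& i'=i\text{ and }j'=j,\\ \rho,&\text{exactly one of } i'=i,\ j'=j\text{ holds},\\ 3\rho,&\text{otherwise.}\end{cases}$$

For small $\rho$, all these points lie in $\Omega$ and every other form keeps its sign from $z^*$. This proves (i) and (ii). Statement (iii) follows from (5) and the remark after Theorem 2. Multiplying all the vectors by a common denominator makes them integral and preserves these properties. ■

**Theorem 7** Suppose that (3) holds, $\varepsilon\ge0$ and $\varepsilon(H-2)<1$. Let a possibly randomized support procedure return an $\varepsilon$-optimal pair with probability at least $1-\delta$ on every $m\times n$ instance with integer data. Then its expected number of calls on the instance $z^0$ is at least $(1-2\delta)\,p(L-1)$.

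*Proof* A basis of $\hat S$ is a spanning tree on the stocks and columns. Root it at the slack column. The set $X$ of nodes below an edge is called a *branch*. In the basic solution, that edge carries $f_X(z)$ if the top node of $X$ is a destination, and $-f_X(z)$ if it is a stock. By Theorem 6(i), no basic amount is zero on the instances constructed. The answer to every call is therefore a spanning tree.

We claim that a tree has at most one critical branch. Any two branches are nested or disjoint. Critical sets all contain $c$, so no two are disjoint. If $j\ne j'$, then $X_{ij}$ and $X_{i'j'}$ contain different main destinations and are not nested. If $i<i'$, the Stage-I stock of $i$ lies in $X_{i'j}\setminus X_{ij}$, and the Stage-II stock of $p-i$ lies in $X_{ij}\setminus X_{i'j}$. This proves the claim.

Next, suppose that a call on $z^0$ returns a tree in which $X_{ij}$ is not a branch. We claim that the same call on $z^{ij}$ returns the same tree. Add $\zeta,\zeta^2,\dots$ to the costs in the fixed order of the cells. For small $\zeta>0$, the solution selected by the tie rule is the unique optimum for the new costs, on both instances. The tree is optimal and nondegenerate at $z^0$, so its reduced costs are nonnegative. These reduced costs do not depend on $z$. By Theorem 6(ii), all its basic amounts remain positive at $z^{ij}$. It is therefore the optimal tree there as well.

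Run the procedure on $z^0$ and $z^{ij}$ with the same random choices. Let $E_{ij}$ be the event that some answer on $z^0$ has $X_{ij}$ as a branch. The instances have the same times, so outside $E_{ij}$ the two runs coincide.

A correct output for $z^0$ has sum at least $H-1$. A correct output for $z^{ij}$ has sum at most $(1+\varepsilon)(H-2)<H-1$. Outside $E_{ij}$, at least one of the two runs therefore fails. Hence $\Pr(E_{ij})\ge1-2\delta$.

Each call on $z^0$ accounts for at most one of the $p(L-1)$ events $E_{ij}$. Summing their probabilities gives the result. ■

The next theorem combines the upper and lower bounds.

**Theorem 8** Let $m,n\to\infty$ with $\log m=o(n)$, and let $\varepsilon\ge0$ tend to $0$. Put $N=\min\{mn,1/\varepsilon\}$, with $1/0=\infty$.

(i) The least worst-case number of calls with which a deterministic support procedure finds an $\varepsilon$-optimal pair is $(1+o(1))N$. In particular, it is $(1+o(1))mn$ for the exact problem $(P)$.

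(ii) A randomized support procedure with failure probability at most $\delta<1/2$ makes at least $(1-2\delta)(1-o(1))N$ calls in expectation on some instance.

*Proof* Theorem 1 gives the upper bound. For the lower bounds, put

$$m'=\min\left\{m,\ \left\lceil\max(N/n,\sqrt N)\right\rceil\right\},\qquad n'=\lfloor N/m'\rfloor .$$

Since $m'\ge N/n$, we have $n'\le n$. Also,

$$m'\ge\min(m,\sqrt N),\qquad N/m'\ge\tfrac12\min(n,\sqrt N).$$

Thus $m',n'\to\infty$ and $(1-o(1))N\le m'n'\le N$. Moreover, $\log m'\le\min(\log m,\log N)=o(n')$.

Take $B=\lfloor\sqrt{\min(m',n')}\rfloor$ and $h$ as in Theorem 4, and put

$$\kappa=\left\lfloor\frac{m'-2}{2(B+h)}\right\rfloor,\qquad \ell=\lceil\log_2\kappa\rceil,\qquad L=n'-2\ell-h-3 .$$

Then (3) holds. Since $h=o(B)$ and $B=o(m')$, we have $p=2\kappa B=(1-o(1))m'$. Since $\ell+h=o(n')$, we have $L=(1-o(1))n'$. Finally $H\le m'n'\le N$, so $\varepsilon(H-2)<1$. Theorem 7 now applies with $p(L-1)=(1-o(1))N$. The deterministic case is $\delta=0$. ■

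## Algorithm

The exact procedure of Theorem 1 is stated below. By Theorem 8, its worst-case number of calls is asymptotically the least possible for a deterministic support procedure when $m,n\to\infty$ and $\log m=o(n)$.

**Step 1** Compute $x_0=\max_i\min_j t(i,j)$ and list the distinct route times $x\ge x_0$.

**Step 2** For each listed $x$, solve the CMTP described in the proof of Theorem 1. If its solution uses no cell of the top class, record the two stage times of that solution.

**Step 3** Return a recorded pair of least sum.

## Numerical Illustration

Table 1 gives the instance of Theorem 3 for $m=n=4$. Here $p=4$, $L=3$ and $H=12$.

| Source | $o$ | 1 | 2 | $c$ | $a_i$ | $a'_i$ |
|---|---|---|---|---|---|---|
| 1 | 0 | 1 | 2 | 3 | 3 | 6 |
| 2 | 0 | 4 | 5 | 6 | 3 | 6 |
| 3 | 0 | 8 | 7 | 9 | 3 | 6 |
| 4 | 0 | 11 | 10 | 12 | 3 | 6 |
| $b_j$ | 12 | 1 | 1 | 9 | | |

Table 1

At the pair $(4,7)$, the drain takes the Stage-I stock of source 1 and the Stage-II stocks of sources 1 and 2. Source 2 serves destination 1 in Stage I, and source 3 serves destination 2 in Stage II. The depot is served from what remains. The pair $(4,6)$ is not attainable, because the drain and destination 2 need 10 units and only 9 can reach them.

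The efficient pairs are $(0,11),(1,10),\dots,(11,0)$. Since $s-r=6$, the SMP algorithm solves 22 CMTPs. The algorithm above solves 13.

Now keep the times and take

$$a=(10,10,10,10),\qquad a'=(20,22,18,20),\qquad (b_o,b_1,b_2,b_c)=(40,3,1,30).$$

Then $\sigma=(0,2,0,0)$. The test pair $(i,j)$ is attainable exactly when $b_j\le\sigma_i$, which happens only for $i=j=2$. Thus $(4,6)$ is the unique optimal pair.

This small instance also shows why checkers are used. Without them, $\mathbf 1_{X_{1j}}-\mathbf 1_{X_{2j}}+\mathbf 1_{X_{3j}}$ is the indicator vector of a set. A basis with that set as a branch would carry information about three test pairs at once.

## Concluding Remarks

a. The lower bound does not require the shipped amounts to be completely hidden. It remains valid if each call also reports them with an arbitrary error of at most a prescribed positive fraction of the total availability. For small $\rho$, the amounts of the returned tree at $z^*$ are an admissible report on all the instances of Theorem 6, and they depend only on the tree.

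b. Theorem 8 counts calls. It does not bound the running time of algorithms that compute directly with the exact quantities. The integers in Theorem 6 may be large, and no claim is made for quantities bounded by a polynomial in $m$ and $n$.

c. The number of calls needed when $\log m$ is not $o(n)$ is left open. So is the question whether, for even $m$ and $n\ge3$, the largest number of efficient pairs is $m(n-1)$ or $m(n-1)+1$.
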